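# THE EXACT COST OF A SAMPLING SCHEDULE IN SIMULATION-BASED RECURSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simulation-based recursion seeks the root of a function on $\mathbb R^d$ by spending $m_k$ Monte Carlo replications in iteration $k$. Existing theory tells which growth rates of $m_k$ let a given recursion reach the rate $W^{-1/2}$, where $W$ is the total work. We ask what a schedule $(m_1,\dots,m_K)$ allows when the algorithm is unrestricted, and we measure error from the ideal estimator that attains the Cramér–Rao bound. One explicit formula in the sample sizes gives the minimax error up to constants. The formula charges each iteration for the relative increase it causes in the ratio of work done to work remaining. Optimizing it gives the exact trade-off between error and number of iterations, for every $K$ and $d$. The least number of iterations that permits the Monte Carlo rate is an explicit integer equal to $\log_2 d+O(1)$. With more iterations, logistic sampling is optimal: after a short warm-up, sample sizes rise and then fall. Non-decreasing schedules cannot improve on $K^{-1/3}W^{-2/3}$.

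## 1. INTRODUCTION

We study the allocation of simulation effort across the iterations of an algorithm that seeks the root $x^*$ of $f:\mathbb R^d\to\mathbb R^d$. A replication at $x$ returns $f(x)$ plus noise. Simulation optimization with stochastic gradients is the case where $f$ is a gradient. The basic example of such an algorithm is

$$X_{k+1}=X_k-\bar Y_k,\tag{1.1}$$

where $\bar Y_k$ averages $m_k$ replications at $X_k$. Replications within an iteration can run in parallel, but iterations cannot. Both the work $W=\sum_k m_k$ and the number $K$ of iterations are therefore costs.

Pasupathy, Glynn, Ghosh and Hashemi [6] analyze a general form of (1.1) and call it efficient if its error is $O_p(W^{-1/2})$. For the last iterate, they show that polynomial growth of $m_k$ is too slow. Geometric growth is efficient within a range, and the range includes super-exponential growth when the deterministic recursion is superlinear. They leave central limit behavior and averaging open.

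This criterion does not distinguish among efficient schedules. It also does not separate the limits of a schedule from those of the recursion that uses it. We ask the following.

- *Q.1* Given the sample sizes, how close can any algorithm come to the statistically ideal estimator?
- *Q.2* How many iterations are needed for the rate $W^{-1/2}$, and how many for the optimal limiting covariance?
- *Q.3* How should $W$ replications be divided among $K$ iterations?

Two lines of work are close to these questions. The first uses one sample per iteration. Averaging then attains the optimal covariance [8, 9], with a second-order term $W^{-2/3}$ in the root mean squared error bound [5]. The methods of [4, 10] reduce that term to $W^{-3/4}$. Limits on the Gaussian approximation of the averaged iterate appear in [1]. These results concern particular algorithms with order $W$ iterations.

The second line restricts the number of iterations and studies first-order rates. One iteration amounts to nonparametric regression [11]. For $d=1$, Tang, Banerjee and Michailidis [12] reach the rate $W^{-1/2}$ in two stages. Duchi, Ruan and Yun [2] prove lower bounds for batched convex optimization without the additional derivative assumed here, and [7] treats batched bandits. To our knowledge, none of this work determines the minimax error as a function of the schedule.

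We borrow several ideas. Nested local perturbations are used in [2]. Slope estimation by finite differences goes back to Venter [13]. Lai and Robbins [3] study the sum of squared distances from the design points to the root, which is central in our proofs.

### 1.1. Summary and Insight from Main Results

Write $W_k=m_1+\dots+m_k$ and $R_k=W-W_k$. Define *effective sample sizes* by $n_0=1$ and

$$n_k=n_{k-1}+\nu(m_k,n_{k-1}),\qquad \nu(m,n)=m\min\big\{1,(n^2/m)^{d/(d+4)}\big\}.\tag{1.2}$$

An iteration counts in full unless $m_k>n_{k-1}^2$. Let $\rho$ be the unique positive solution of $\Psi(\rho)=\rho$, where

$$\Psi(r)=\sum_{k=1}^K\left[\Big(1+\frac{m_k}{n_{k-1}+r}\Big)\Big(1+\frac{m_k}{R_k+r^2}\Big)-1\right].\tag{1.3}$$

Our main result, Theorem 6.4, is that the minimax distance to the ideal estimator has exact order

$$\rho\big/\sqrt{W n_K}.$$

The schedule need not be monotone or regular. The constants depend on it only through the number of iterations at which it grows almost quadratically or faster.

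When all iterations count in full, the $k$th term of (1.3) is $o_k/o_{k-1}-1$, with $o_k=(1+r+W_k)/(r^2+R_k)$. The quantity that should grow geometrically is therefore the ratio of work done to work remaining. This makes $W_k$ a logistic function of $k$.

Theorem 6.5 optimizes over all schedules with $K$ iterations and answers Q.2 and Q.3. The table lists some consequences. There, $k_d=\log_2d+O(1)$ and $E_K=K-\log_2d+O(1)$ are explicit.

| Sampling | Order of iteration count | Minimax distance to the ideal estimator |
|---|---|---|
| $m_k\asymp k^p$ | $W^{1/(p+1)}$ | $W^{-(2p+3)/(3p+3)}$ |
| geometric | $\log W$ | $W^{-2/3}$ |
| $m_{k+1}\asymp m_k^t$, $1<t<2$ | $\log\log W$ | $W^{-(t+1)/(3t)}$ |
| logistic (optimal) | $k_d<K\le\log W$ | $KW^{-1+2/E_K}$ |

### 1.2. Paper Organization

Sections 2 and 3 set up the problem, and Section 4 evaluates $\rho$ for standard schedules. Section 5 shows that $n_k$ measures how well the root can be located after $k$ iterations. Section 6 proves the main results, and Section 7 discusses their scope.

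## 2. NOTATION AND CONVENTION

(i) $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $e_1,\dots,e_d$ are the coordinate vectors. (ii) $\mathcal B(x,s)$ is the closed ball with center $x$ and radius $s$. (iii) $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants may depend on the parameters $d,\ell,M,\sigma,\eta,\tau,J$ of Section 3. They do not depend on $f$, $K$, $W$ or the schedule, except that in Section 4 they depend on the fixed sequence $\{m_k\}$. (iv) $\varphi:\mathbb R^d\to[0,1]$ is a fixed smooth function that equals one on $\mathcal B(0,1)$ and vanishes outside $\mathcal B(0,2)$.

## 3. PROBLEM SETTING AND ASSUMPTIONS

A *schedule* is a deterministic vector $m=(m_1,\dots,m_K)$ of positive integers. Iteration $k$ consists of the replications $W_{k-1}<i\le W_k$. Replication $i$ is run at a design point $x_i$ and returns

$$y_i=f(x_i)+\varepsilon_i .$$

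Let $\mathcal F_k$ be generated by the outputs of the first $k$ iterations and by an independent randomization. A *procedure* chooses the design points of iteration $k$ in any $\mathcal F_{k-1}$-measurable way and reports an $\mathcal F_K$-measurable estimate $\hat X$. This covers (1.1), finite-difference Newton methods and all forms of averaging.

### 3.1. Assumptions

**Assumption 3.1.** *The function $f$ belongs to $\mathcal C=\mathcal C(\ell,M)$, where $0<\ell<1$ and $M>0$. That is, $\|\nabla f-I\|\le\ell$ everywhere, $\nabla f$ is $M$-Lipschitz, and the root satisfies $|x^*|\le1$.*

The noiseless form of (1.1) is then an $\ell$-contraction, so the root is unique. After scaling, the class contains gradients of smooth strongly convex functions with Lipschitz Hessian. We write $A=\nabla f(x^*)$ and $\mathcal C^\circ=\mathcal C(\ell/2,M/2)$.

**Assumption 3.2.** *Given the randomization and $\varepsilon_1,\dots,\varepsilon_{i-1}$, the error $\varepsilon_i$ has mean zero, and $|\varepsilon_i|^{d+1}$ has mean at most $\sigma^{d+1}$.*

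Our upper bounds use only these assumptions. Our lower bounds hold already in the *Gaussian model*, where the $\varepsilon_i$ are independent $N(0,I)$.

### 3.2. Work and Efficiency

The *ideal estimator* is

$$Z_f=x^*-A^{-1}\frac1W\sum_{i=1}^W\big(y_i-f(x_i)\big).\tag{3.1}$$

It depends on $f$ and serves only as a benchmark. In the Gaussian model it is normal with the Cramér–Rao covariance. It is the leading term of the averaged iterate in [8], and it is within $O_p(1/W)$ of the root of the sample-average function $f+W^{-1}\sum_i\varepsilon_i$.

Fix $0<\eta\le1/50$. The *minimax error* of a schedule, in the Gaussian model, is

$$\mathcal E(m)=\inf\Big\{u:\ \text{some procedure has }\sup_{f\in\mathcal C}\mathbb P_f(|\hat X-Z_f|>u)\le\eta\Big\}.$$

A sequence of schedules is *efficient* if $\sqrt W\mathcal E(m)$ is bounded for each $\eta$. This is a minimax form of the criterion in [6]. It is *fully efficient* if $\sqrt W\mathcal E(m)\to0$ for each $\eta$, which yields the optimal limit law. Omitting $r^2\le W/2$ replications from the average in (3.1) moves it by order $r/W$. An error $r/W$ can thus be read as $r^2$ wasted replications.

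Fix $1<\tau<2$. Iteration $k$ is a *leap* if $m_k>n_{k-1}^\tau$ and a *jump* if $m_k>n_{k-1}^2$. Every jump is a leap.

Fix also an integer $J\ge0$. To obtain lower bounds for all schedules, put $\tilde n_k=n_k$ if the first $k$ iterations contain at most $J$ jumps, and $\tilde n_k=1+W_k$ otherwise. Define $\tilde\Psi$ and $\tilde\rho$ by using $\tilde n$ in (1.3). The sequence $\tilde n_k$ is increasing, and $n_k\le\tilde n_k\le1+W_k$. For a schedule with at most $J$ leaps, the tildes change nothing.

**Lemma 3.3.** *The following hold, with or without tildes.*

*(i) $1<\rho\le2\sqrt W$, $\ \rho^3\ge m_K$, and $\rho\gtrsim\log W$.*

*(ii) If $\sum_k m_k/(n_{k-1}+r)\le r$, then $n_k\ge(W_k-2r^2)/2$ for all $k$, and $n_k+r\ge W_{k+1}/r$ for $k<K$.*

*Proof.* The function $\Psi$ is decreasing. Part (i) follows from $\Psi(r)>m_K/r^2$, from $\Psi(2\sqrt W)\le\frac58\sqrt W+\frac14$, and from $\Psi(r)\ge\sum_k m_k/(R_k+r^2)\ge\log(1+W/r^2)$.

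For (ii), the iterations with $n_{k-1}\le r$ contain at most $2r^2$ replications. Every other iteration has $m_k\le2n_{k-1}^2$, so $\nu(m_k,n_{k-1})\ge m_k/2$. This proves the first inequality, which is trivial when $\tilde n_k=1+W_k$. The second follows by monotonicity from the first $k+1$ terms of the sum. □

Since $\Psi$ is decreasing, $\Psi(r)\lesssim r$ implies $\rho\lesssim r$. We use this repeatedly.

## 4. EXAMPLES

We evaluate $\rho$ for the growth rates of [6], stopping a fixed non-decreasing sequence $m_k\to\infty$ after $K$ terms. The map

$$\Phi(\beta)=\min\Big\{1,\frac{4+2d\beta/\tau}{4+d}\Big\}\tag{4.1}$$

fixes $1$. Because $\tau<2$, it carries $0$ to $1$ in a finite number $I_0=I_0(d,\tau)$ of steps.

If $m_k\le m_{k-1}^\tau$ and $n_{k-1}\ge m_{k-1}^\beta$, then (1.2) gives $n_k\ge m_k^{\Phi(\beta)}$. A sequence with $m_k\le m_{k-1}^\tau$ for all large $k$ therefore has finitely many leaps, and $n_k=W_k+O(1)$.

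### 4.1. Polynomial and Geometric Sampling

Here $m_k/n_{k-1}$ is bounded and has sum $O(\log W)$. Also $R_k\ge(K-k)m_k$. Hence $\Psi(r)\lesssim\log W+m_K/r^2$, and $\rho\asymp m_K^{1/3}$. This has order $W^{p/(3p+3)}$ when $m_k\asymp k^p$ with $p>0$, and order $W^{1/3}$ under geometric growth.

### 4.2. Super-Exponential Sampling

Let $m_{k+1}\asymp m_k^t$ with $1<t<2$, and choose $\tau\in(t,2)$. Then $m_K\asymp W$ and $n_{K-1}\asymp W^{1/t}$. For $r\le2\sqrt W$, the last term of (1.3) has order $W^{2-1/t}/r^2$, and the other terms total $O(W^{1-1/t})$. Thus $\rho\asymp W^{(2-1/t)/3}$.

The exponent tends to $1/2$ as $t\uparrow2$. This agrees with the efficiency threshold found in [6] for quadratically convergent recursions.

## 5. LOCALIZATION

We now show that the root can be located to within order $n_k^{-1/2}$ after $k$ iterations, and no better. The lower bound needs two facts about the Gaussian model.

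**Lemma 5.1.** *Let $G$ be an event determined by the randomization and the first $n$ replications. If $\sum_{i\le n}|f(x_i)-g(x_i)|^2\le B$ on $G$, then $|\mathbb P_f(G)-\mathbb P_g(G)|\le\sqrt B/2$.*

*Proof.* Stop just before the first replication that would take the sum above $B$, or after replication $n$. The stopped data determine $G$. Their two laws have Kullback–Leibler divergence at most $B/2$. Apply Pinsker's inequality. □

**Lemma 5.2.** *Let $f=f_0+\chi v$, where $f_0$ and the scalar function $\chi$ are fixed and $v$ is uniform on $[-a,a]^q\times\{0\}^{d-q}$. Put $V=\sum_{i\le n}\chi(x_i)^2$ and let $0<\kappa<a$. Given the first $n$ replications, the posterior density of $v$ is at most $\max(\kappa^{-1},\sqrt V)^q$ on $[-a+\kappa,a-\kappa]^q$.*

*Proof.* The posterior is a product of densities of the form $p(\lambda)\propto e^{\lambda U-\lambda^2V/2}$ on $[-a,a]$. For $|\lambda|\le a-\kappa$ and $0\le u\le\kappa$,

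$$p(\lambda+u)+p(\lambda-u)\ge2p(\lambda)e^{-u^2V/2}.$$

Integrate over $0\le u\le\min(\kappa,V^{-1/2})$ and use $2e^{-1/2}>1$. □

**Theorem 5.3.** *There is a constant $c>0$ with the following property. For each schedule there are at most $J+1$ priors $\pi_j$ on $\mathcal C^\circ$, and indices $j(0),\dots,j(K)$, such that every procedure and every $\mathcal F_k$-measurable point $Y$ satisfy*

$$\mathbb P_{\pi_{j(k)}}\big(|Y-x^*|\le c\,\tilde n_k^{-1/2}\big)\le1/8 .$$

*Proof.* Let $k_1<k_2<\cdots$ be the jumps, with $k_0=0$ and with $K+1$ appended to the list. We use the levels $j\le J$ for which $k_j\le K$.

Let the $v_j$ be independent and uniform on the cubes $c_jn_{k_j}^{-1/2}[-1,1]^d$, with constants $c_j$ chosen below. Put $\theta_j=v_0+\dots+v_j$ and $s_j=2^{-j}n_{k_j}^{-1/4}$. Let $\pi_j$ be the law of

$$f_j(x)=x-v_0-\sum_{i=1}^j v_i\,\varphi\big((x-\theta_{i-1})/s_i\big).$$

The first and second derivatives of the $i$th summand are $O(4^ic_i)$. Require $c_i\le c'8^{-i}$ with $c'$ small. Then $|\theta_j|\le1$ and $|\theta_j-\theta_{i-1}|\le s_i$ for $1\le i\le j$. Hence $f_j\in\mathcal C^\circ$ has root $\theta_j$. The sets $B_0=\mathbb R^d$ and $B_j=\mathcal B(\theta_{j-1},2s_j)$ decrease with $j$.

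Let $N_j(k)$ count the design points of the first $k$ iterations that lie in $B_j$, and put $\omega=1/(48(J+1))$. We construct constants $C_j\ge1$ such that

$$\mathbb P_{\pi_j}\big(N_j(k_j)>C_jn_{k_j}\big)\le3j\omega .\tag{5.1}$$

For $j=0$, take $C_0=1$.

Assume (5.1). Let $G_j$ be the event that $N_j(k_j)\le C_jn_{k_j}$ and that $v_j$ lies in its cube shrunk by the factor $1-\omega/d$. Then $\mathbb P_{\pi_j}(G_j^c)\le(3j+1)\omega\le1/16$.

For $k_j\le k<k_{j+1}$ no further jump has occurred, so $N_j(k)\le C_jn_k$ on $G_j$. Apply Lemma 5.2 conditionally on $v_0,\dots,v_{j-1}$. For every $\mathcal F_k$-measurable $Y$ and every $u>0$, it gives

$$\mathbb P_{\pi_j}\big(G_j,\ |Y-\theta_j|\le u\big)\le C_j'\,(u\sqrt{n_k})^d.\tag{5.2}$$

This proves the assertion for these $k$, with $j(k)=j$.

To continue the induction, let $k=k_{j+1}$. Apply (5.2) at time $k-1$ to each design point of iteration $k$, with $u=2s_{j+1}\le n_k^{-1/4}$. The expected number of these points in $B_{j+1}$, on $G_j$, is at most

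$$C_j'\,m_kn_{k-1}^{d/2}n_k^{-d/4}\le C_j'n_k .$$

The last inequality follows from (1.2) because $k$ is a jump. On $G_j$, earlier iterations contribute at most $C_jn_k$ points.

Set $C_{j+1}=C_j+C_j'/\omega$. By Markov's inequality, the event $N_{j+1}(k)\le C_{j+1}n_k$ has $\pi_j$-probability at least $1-(3j+2)\omega$. On this event,

$$\sum_{i\le W_k}|f_{j+1}(x_i)-f_j(x_i)|^2\le d\,c_{j+1}^2C_{j+1}.$$

The constant $C_{j+1}$ does not depend on $c_{j+1}$. Choose $c_{j+1}$ so small that, by Lemma 5.1, passing to $\pi_{j+1}$ changes the probability by at most $\omega$. This proves (5.1) for $j+1$.

For the remaining $k$, where $\tilde n_k=1+W_k$, use $\pi_0$ and Lemma 5.2 with $V=W_k$. □

For the converse we start with a single nonadaptive step.

**Lemma 5.4.** *Given $\Lambda\ge1$ and $\eta'>0$, there is $\Lambda'$ such that the following holds for all $n\ge1$ and $m\ge1$. From a current point $P$ and $m$ further replications, placed simultaneously, one can compute $P'$ with*

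$$\mathbb P_f\Big(|P-x^*|\le\Lambda n^{-1/2},\ \ |P'-x^*|>\Lambda'\big(n+\nu(m,n)\big)^{-1/2}\Big)\le\eta' .$$

*Proof.* Write $\nu=\nu(m,n)$. If $\nu\le2(7\Lambda)^dn$, take $P'=P$. Otherwise put $r_0=\Lambda n^{-1/2}$ and $s=\min(r_0,\nu^{-1/4})$, so that $s^2\le\nu^{-1/2}\le s$. Condition on the past and assume $|P-x^*|\le r_0$.

Spread the replications evenly over the points $P+sz$, where $z\in\mathbb Z^d$ and $\max_l|z_l|\le\lceil r_0/s\rceil+1$. There are at most $(7r_0/s)^d$ points, and $m(s/r_0)^d\ge\Lambda^{-d}\nu$. Each point thus receives $\gtrsim\nu$ replications. By Burkholder's inequality, its mean output is $\bar y(x)=f(x)+\zeta(x)$, where $\zeta(x)$ has $L^{d+1}$ norm $\lesssim\nu^{-1/2}$.

Let $\hat x$ minimize $|\bar y|$ over the grid without its outer layer. The candidate nearest to $x^*$ has $|\bar y|\lesssim s$ with probability at least $1-\eta'/3$. Also $|f(x)|\ge(1-\ell)|x-x^*|$. The probability that some grid point with $|x-x^*|>\Gamma s$ has $|\zeta(x)|>|f(x)|/2$ is therefore

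$$\lesssim\sum_{|x-x^*|>\Gamma s}\big(s/|x-x^*|\big)^{d+1}\lesssim1/\Gamma .$$

For a large constant $\Gamma$, we get $|\hat x-x^*|\le\Gamma s$ with probability at least $1-2\eta'/3$. With probability at least $1-\eta'/3$, the boundedly many grid points within $(\Gamma+1)s$ of $x^*$ all have $|\zeta|\lesssim\nu^{-1/2}$.

Form the matrix with columns $(\bar y(\hat x+se_l)-\bar y(\hat x))/s$, and let $\hat A$ be a nearest matrix with $\|\hat A-I\|\le\ell$. On the events above, $\|\hat A-A\|\lesssim s+\nu^{-1/2}/s$. Hence $P'=\hat x-\hat A^{-1}\bar y(\hat x)$ has error $\lesssim s^2+\nu^{-1/2}\lesssim\nu^{-1/2}$. □

**Theorem 5.5.** *For each $\eta'>0$ there is $\Lambda$ with the following property. For every schedule with at most $J$ leaps and every $k$, some procedure computes from the first $k$ iterations a point $P$ with $\sup_f\mathbb P_f(|P-x^*|>\Lambda n_k^{-1/2})\le\eta'$.*

*Proof.* We apply Lemma 5.4 at most $(J+1)(I_0+1)$ times and divide $\eta'$ among the applications. Say that a point has precision $n$ if its error is $\lesssim n^{-1/2}$ outside the resulting failure events. The origin has precision $n_0=1$. At a leap $i$, one application turns precision $n_{i-1}$ into precision $n_i$.

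It remains to pass from precision $n_a$ to precision $n_b$ when iterations $a+1,\dots,b$ contain no leap. In this range $n_i=n_{i-1}+m_i\le2n_{i-1}^\tau$. Put $i_0=b$. As long as $n_{i_l}\ge2n_a$, let $i_{l+1}$ be the last index with $n_{i_{l+1}}\le n_{i_l}/2$.

Iterations $i_{l+1}+1,\dots,i_l$ contain at least $n_{i_l}/2$ replications, and $n_{i_l}\le4n_{i_{l+1}}^\tau$. Used as one nonadaptive step, they turn precision $n_{i_{l+1}}^\beta$ into precision $n_{i_l}^{\Phi(\beta)}$, with $\Phi$ as in (4.1).

If $i_{I_0}$ is defined, start there from the origin with $\beta=0$. Otherwise the chain ends at an index $i$ with $n_i<2n_a$. Start there from the existing estimate with $\beta=1$. In both cases we reach $b$ with $\beta=1$. □

## 6. CONVERGENCE RATES AND EFFICIENCY

We prove the lower bound first. A procedure that tracks $Z_f$ must keep its design points near $x^*$, because it does not know the curvature of $f$. It must also place them so that they offset the noise, because it does not know the slope. The next lemma quantifies both requirements.

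**Lemma 6.1.** *Suppose that $r\ge1$ and that, in the Gaussian model,*

$$\sup_{f\in\mathcal C}\mathbb P_f\big(W|\hat X-Z_f|>r\big)\le\eta.\tag{6.1}$$

*Put $L=C_*r$ for a large constant $C_*$, $\delta=L^{-1/2}$, and $\psi(u)=u\,\varphi(u/\delta)$. For every $f\in\mathcal C^\circ$, with probability at least $3/4$,*

$$\sum_i\min(|x_i-x^*|^2,\delta^2)\le L\quad\text{and}\quad|S|\lesssim r^{3/2},\tag{6.2}$$

*where $S=A^{-1}\sum_i\varepsilon_i+\sum_i\psi(x_i-x^*)$.*

*Proof.* Let $b(u)=2\delta^2|u|^2/(\delta^2+|u|^2)$ and $Q=\sum_ib(x_i-x^*)$. Then $\min(|u|^2,\delta^2)\le b(u)\le2\delta^2$. The first two derivatives of $b$ are bounded uniformly in $\delta\le1$.

Draw $\lambda$ uniformly from $[-\lambda_0,\lambda_0]$ and put $f_\lambda=f+\lambda b(\cdot-x^*)e_1$. Here $\lambda_0\le1/50$ is a constant small enough that $f_\lambda\in\mathcal C$. Neither the root nor $A$ changes. As functions of the data,

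$$W(Z_{f_\lambda}-Z_f)=\lambda QA^{-1}e_1,\qquad|A^{-1}e_1|\ge1/2.$$

The values of $\lambda$ with $W|\hat X-Z_{f_\lambda}|\le r$ therefore lie in an interval of length at most $4r/Q$.

Apply Lemma 5.2 with $\kappa=\lambda_0/50$ and $V\le2\delta^2Q$. When $Q>L$, the part of this interval with $|\lambda|\le\lambda_0-\kappa$ has posterior mass at most

$$\frac{4r}Q\max\big(\kappa^{-1},\sqrt{2Q/L}\big)\le\frac4{C_*}\max(\kappa^{-1},\sqrt2)\le\frac1{50}.$$

The prior mass of $|\lambda|>\lambda_0-\kappa$ is $1/50$. Under the mixture, $Q>L$ thus has probability at most $\eta+2/50$. On $\{Q\le L\}$ we have $\sum_i|f_\lambda(x_i)-f(x_i)|^2\le2\lambda_0^2$. Lemma 5.1 gives $\mathbb P_f(Q>L)\le\eta+3/50$.

Next let $g=f+\mu A\psi(\cdot-x^*)$, with $\mu=\lambda_1\delta$. The first and second derivatives of $\psi$ are $O(1)$ and $O(1/\delta)$. Hence $g\in\mathcal C$ for a small constant $\lambda_1\le1/100$. Its root is $x^*$ and its Jacobian there is $(1+\mu)A$. With $\varepsilon_i=y_i-f(x_i)$, (3.1) gives

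$$W(Z_g-Z_f)=\frac\mu{1+\mu}\,S .$$

Since $|\psi|^2\le4b$, we have $\sum_i|g(x_i)-f(x_i)|^2\le16\lambda_1^2$ on $\{Q\le L\}$. By (6.1) for $g$ and Lemma 5.1,

$$\mathbb P_f\big(Q\le L,\ W|\hat X-Z_g|>r\big)\le\eta+1/50.$$

Outside an event of probability $3\eta+4/50<1/4$, we therefore have $Q\le L$ and $W|Z_g-Z_f|\le2r$. This implies (6.2). □

**Theorem 6.2.** *(Lower Bound) For every schedule with $W$ larger than a constant, $\mathcal E(m)\gtrsim\tilde\rho/\sqrt{W\tilde n_K}$. In particular, $\mathcal E(m)\gtrsim\tilde\rho/W$.*

*Proof.* Assume (6.1) with $r\ge1$, and put $t_k=R_k+r^2$. We show that each of the three sums in

$$\tilde\Psi(r)=\sum_k\frac{m_k}{\tilde n_{k-1}+r}+\sum_k\frac{m_k}{t_k}+\sum_k\frac{m_k^2}{(\tilde n_{k-1}+r)\,t_k}\tag{6.3}$$

is $\lesssim r$. We use the following consequence of Markov's inequality.

(∗) If events $G_i$ each have probability at least $7/8$ and $w_i\ge0$, then $\sum_iw_i\mathbf 1_{G_i}\ge\frac12\sum_iw_i$ with probability at least $3/4$.

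In particular, the conclusion of (∗) and (6.2) hold together with positive probability.

*The first sum.* Fix a prior $\pi_j$ from Theorem 5.3 and consider the iterations $k$ with $j(k-1)=j$. Each of their design points is farther than $c\,\tilde n_{k-1}^{-1/2}$ from $x^*$ with probability at least $7/8$. By (∗) and (6.2),

$$\sum_{k:\,j(k-1)=j}m_k\min(c^2/\tilde n_{k-1},\delta^2)\le2L .$$

Sum over the at most $J+1$ priors.

*The second sum.* Take $f(x)=x$ and keep only the first coordinate of each vector. Put

$$U_k=\sum_{i\le W}\varepsilon_i+\sum_{i\le W_k}\psi(x_i)=S-\sum_{i>W_k}\psi(x_i).$$

Given $\mathcal F_{k-1}$, the first expression is normal with variance $R_{k-1}$. Thus $U_k^2\ge R_{k-1}/64$ with probability at least $7/8$.

Define a function $h$ equal to $S/r^2$ on $[0,r^2]$ and to $-\psi(x_i)$ on $(r^2+W-i,\,r^2+W-i+1]$. Then $U_k=\int_0^{t_k}h$, and (6.2) gives $\int h^2\lesssim r$. By Cauchy–Schwarz,

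$$U_k^2\le2\sqrt{t_k}\int_0^{t_k}h(s)^2\sqrt s\,ds .$$

Moreover $\sqrt{t_k}\,(t_k^{-1}-t_{k-1}^{-1})\le2(t_k^{-1/2}-t_{k-1}^{-1/2})$. Exchanging sum and integral yields the Hardy inequality

$$\sum_k\frac{m_k}{t_kt_{k-1}}\,U_k^2\le4\int h^2 .$$

By (∗), $\sum_km_kR_{k-1}/(t_kt_{k-1})\lesssim r$. If $R_{k-1}\ge r^2$, then $R_{k-1}/t_{k-1}\ge1/2$. The other iterations contribute at most $1$ to $\sum_km_k/t_k$. This bounds the second sum.

*The third sum.* Let $C_2$ be a large constant. If $W\le C_2r^2$, then $m_k/t_k\le C_2$, and the bound on the first sum suffices. Assume $W>C_2r^2$, and let $k$ be the first index with $W_k\ge W/2$.

For $l<k$ we have $m_l\le t_l$. For $l>k$, the bound on the first sum and Lemma 3.3(ii), applied with a constant multiple of $r$, give $\tilde n_{l-1}\gtrsim W\ge m_l$. All terms except the $k$th are thus controlled by the first two sums.

For the $k$th term, use the prior $\pi_{j(k-1)}$. With probability at least $5/8$, both (6.2) and $|A^{-1}\sum_i\varepsilon_i|\lesssim\sqrt W$ hold. In that case $|\sum_{i>W_k}\psi(x_i-x^*)|\le2\sqrt{R_kL}$. Hence $x^*$ belongs to

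$$\Theta=\Big\{\theta:\ \#\{i\le W_k:|x_i-\theta|>\delta\}\le L^2,\ \ \Big|\sum_{i\le W_k}\psi(x_i-\theta)\Big|\le\Delta\Big\},$$

where $\Delta=C(\sqrt W+\sqrt{rt_k})$. This compact set is determined by $\mathcal F_{k-1}$.

Let $\theta,\theta'\in\Theta$. For all but $2L^2$ indices $i\le W_k$, we have $\psi(x_i-\theta)-\psi(x_i-\theta')=\theta'-\theta$. For the remaining indices the difference is $O(|\theta-\theta'|)$. Since $C_2$ is large, $2\Delta\ge(W/4)|\theta-\theta'|$.

Apply Theorem 5.3 to the lexicographically first point of $\Theta$, or to the origin if $\Theta$ is empty. It gives $8\Delta/W\ge c\,\tilde n_{k-1}^{-1/2}$, so $W^2/\tilde n_{k-1}\lesssim W+rt_k$. Therefore

$$\frac{m_k^2}{\tilde n_{k-1}t_k}\lesssim\frac{m_k}{t_k}+r\lesssim r .$$

*Conclusion.* We have shown that (6.1) implies $\tilde\rho\lesssim\max(r,1)$. Since $\tilde\rho\gtrsim\log W$, it follows that $\mathcal E(m)\gtrsim\tilde\rho/W$ for large $W$. This proves the theorem if $\tilde n_K\ge c''W$, for any fixed $c''>0$.

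Also $|Z_f-x^*|\lesssim W^{-1/2}$ with probability at least $7/8$. Theorem 5.3 with $Y=\hat X$ then gives $\mathcal E(m)+CW^{-1/2}\ge c\,\tilde n_K^{-1/2}$. If $\tilde n_K<c''W$ and $c''$ is small, we get $\mathcal E(m)\gtrsim\tilde n_K^{-1/2}$. This suffices because $\tilde\rho\le2\sqrt W$. □

A non-decreasing schedule has $m_K\ge W/K$. By Lemma 3.3(i), every such schedule satisfies

$$\mathcal E(m)\gtrsim K^{-1/3}W^{-2/3}.\tag{6.4}$$

The matching procedure uses a steering rule. Each new point is chosen so that, if all remaining work were spent there, the average design point would equal the current estimate of the root.

**Theorem 6.3.** *(Upper Bound) Let Assumptions 3.1 and 3.2 hold. For every schedule with at most $J$ leaps, some procedure satisfies $|\hat X-Z_f|\lesssim\rho/\sqrt{Wn_K}$ with probability at least $1-\eta$, for every $f\in\mathcal C$.*

*Proof.* Let $p$ be the least multiple of $2d$ with $p\ge D\rho^2$, where $D\ge4$ is a constant fixed below. Put $s=p^{-1/4}$.

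If $W<4p$, then $\rho\gtrsim\sqrt W$. Theorem 5.5 with $k=K$ gives the result, because $Z_f-x^*$ has $L^2$ norm $\lesssim W^{-1/2}\lesssim n_K^{-1/2}$. Assume from now on that $W\ge4p$.

*Part A: the procedure.* Let $a\ge0$ be the last index with $W_a\le2p$. Use the first $a$ iterations as in Theorem 5.5 to obtain $P$ with

$$|P-x^*|\le\Lambda n_a^{-1/2}\le s/2\tag{6.5}$$

outside probability $\eta/4$. The second inequality holds for large $D$, because Lemma 3.3(ii) gives $n_a\ge2p/\rho-\rho\ge\sqrt{Dp}$.

There remain $N=W-W_a\ge W/2$ replications. Sums over $i$ below range over these. Merge iterations $a+1,\dots,a'$ into one block, where $a'$ is the first index with $W_{a'}-W_a\ge p$. Each later iteration is its own block. Denote the block sizes by $b_1,\dots,b_q$, and put

$$N_j=b_1+\dots+b_j,\qquad t_j=N-N_j+p,\qquad b_{q+1}=p .$$

Block $q+1$ is fictitious and is used only in the analysis.

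In block 1, divide the first $p$ replications equally among the $2d$ probes $P\pm se_l$, and run the rest at $P$. Let $\hat A$ be the central-difference Jacobian estimate from the probes, replaced by $I$ if it is singular. Put $z_i=x_i-\hat A^{-1}y_i$, and let $\bar z_j$ be the mean of the $z_i$ over the first $j$ blocks. Starting from $X_1=\bar z_0=P$, set

$$X_{j+1}=X_j+\frac{t_0}{t_j}\,(\bar z_j-\bar z_{j-1}).\tag{6.6}$$

Run block $j\ge2$ at the projection of $X_j$ onto $\mathcal B(P,s)$. Report $\hat X=\bar z_q$.

By induction, (6.6) gives the steering identity

$$\sum_{l\le j}b_lX_l+t_jX_{j+1}=t_0\bar z_j .\tag{6.7}$$

*Part B: linearization.* Under (6.5), $\hat A$ has bias $O(s)$ and noise of $L^2$ norm $O(1/(s\sqrt p))=O(s)$. So $\|\hat A-A\|\le Cs$ outside a further probability $\eta/4$. For large $D$ this gives $\|\hat A^{-1}\|\le2/(1-\ell)$. We work on these two events.

All design points are within $3s/2$ of $x^*$. Hence

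$$w_i:=z_i-x^*=-\hat A^{-1}\varepsilon_i-\Delta_i,\qquad|\Delta_i|\le C_0s\,|x_i-x^*|,\tag{6.8}$$

where $C_0$ does not depend on $D$. Put

$$V=\sum_{j=1}^{q+1}b_j|X_j-x^*|^2,\qquad Q=\sum_i|x_i-x^*|^2 .$$

Projection does not increase the distance to $x^*$, and the probes contribute at most $3ps^2$. Thus $Q\le V+3\sqrt p$.

*Part C: the design points stay near the root.* Define $\bar w_j$ like $\bar z_j$, but with $\bar w_0=0$. Since $t_0=t_l+N_l$, (6.6) gives, for $j\ge1$,

$$X_{j+1}-x^*=-\frac{b_1}{t_1}(P-x^*)+(\mathcal Lw)_{j+1},$$

$$(\mathcal Lw)_{j+1}=\bar w_j+\frac{b_1}{t_1}\bar w_1+\sum_{l=2}^j\frac{N_l}{t_l}(\bar w_l-\bar w_{l-1}).$$

Regard $\mathcal L$ as a linear map from $\mathbb R^N$ to sequences with squared norm $|v|_b^2=\sum_{j=2}^{q+1}b_jv_j^2$. It acts on vector sequences coordinatewise.

Its squared Hilbert–Schmidt norm is $\mathbb E|\mathcal Lw|_b^2$ for scalar white noise $w$. For such noise, the increments $\bar w_l-\bar w_{l-1}$ with $l\ge2$ are uncorrelated and have variances $b_l/(N_lN_{l-1})$. Since $\sum_{j>l}b_j=t_l$,

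$$\|\mathcal L\|_{HS}^2\le3\left[\sum_{j=2}^{q+1}\frac{b_j}{N_{j-1}}+\frac{b_1}{t_1}+\sum_{j=2}^q\frac{b_j}{t_j}\Big(1+\frac{b_j}{N_{j-1}}\Big)\right].$$

If block $j\ge2$ is iteration $k$, then $n_{k-1}+\rho\le4N_{j-1}$ and $R_k+\rho^2\le t_j$. Also $b_1/t_1\le1+m_{a'}/(R_{a'}+\rho^2)$ and $b_{q+1}\le N_q$. Comparison with (1.3) gives

$$\|\mathcal L\|_{HS}^2\le3\big(4\Psi(\rho)+2\big)\le18\rho.\tag{6.9}$$

The terms involving $P-x^*$, including block 1, have squared weighted norm $|P-x^*|^2\,b_1(1+b_1/t_1)$. This is $\lesssim\rho$, as we check in two cases.

- If $a'=a+1$, use (6.5), $n_a\ge\rho$ and the $a'$th term of $\Psi(\rho)$.
- If $a'>a+1$, then $m_{a+1}<p$, so $W_a>p$. Lemma 3.3(ii) gives $n_a\ge p/4\ge(n_{a'-1}+\rho)/16$. Since $b_1\le p+m_{a'}$, the same term of $\Psi(\rho)$ again gives the bound.

The errors $\varepsilon_i$ are orthogonal, so $\mathbb E|\mathcal L\varepsilon|_b^2\le18\sigma^2\rho$. Thus $|\mathcal L\varepsilon|_b\lesssim\sqrt\rho$ outside probability $\eta/4$. The map $\mathcal L$ commutes with multiplication by $\hat A^{-1}$, and its operator norm is at most its Hilbert–Schmidt norm. From (6.8) and (6.9),

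$$\sqrt V\le C\sqrt\rho+\sqrt{18\rho}\;C_0s\,\sqrt{V+3\sqrt p}.$$

Since $s\le D^{-1/4}\rho^{-1/2}$, we can fix $D$ so that $\sqrt{18\rho}\,C_0s\le1/2$. Then $V\lesssim\rho$ and $Q\lesssim\rho$.

*Part D: the outputs nearly cancel.* By (6.7) with $j=q$, the point $\bar z_q$ is the $b$-weighted mean of $X_1,\dots,X_{q+1}$. Moreover

$$\Big|\sum_iz_i-\sum_{j\le q}b_jX_j\Big|=p\,|X_{q+1}-\bar z_q|\le2\sqrt{pV}\lesssim\rho^{3/2}.$$

The probe offsets sum to zero. Projection moves $X_j$ by at most $|X_j-x^*|$, and only when this distance exceeds $s/2$. Therefore

$$\Big|\sum_ix_i-\sum_{j\le q}b_jX_j\Big|\le2V/s\lesssim\rho^{3/2}.$$

Since $y_i=\hat A(x_i-z_i)$, we conclude that $|\sum_iy_i|\lesssim\rho^{3/2}$.

Taylor's theorem gives $\sum_iy_i=A\sum_i(x_i-x^*)+\sum_i\varepsilon_i+O(Q)$. Hence

$$N(\hat X-x^*)+A^{-1}\sum_i\varepsilon_i=(A^{-1}-\hat A^{-1})\sum_iy_i+O(Q)=O(s\rho^{3/2}+\rho)=O(\rho).$$

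Finally, the mean of the last $N$ errors differs from the mean of all $W$ errors by a vector with second moment at most $\sigma^2W_a/(NW)\lesssim\rho^2/W^2$. Excluding a last event of probability $\eta/4$, we obtain $|\hat X-Z_f|\lesssim\rho/W$. This suffices because $n_K\le W+1$. □

Together, the two bounds answer Q.1.

**Theorem 6.4.** *(Cost of a Schedule) For all schedules with at most $J$ leaps and with $W$ larger than a constant,*

$$\mathcal E(m)\asymp\frac{\rho}{\sqrt{Wn_K}} .$$

*A sequence of such schedules with $W\to\infty$ is fully efficient if and only if*

$$\sum_k\frac{m_k}{n_{k-1}+\sqrt W}=o(\sqrt W).\tag{6.10}$$

*Proof.* The first assertion combines Theorems 6.2 and 6.3. Since $(W-2\rho^2)/2\le n_K\le W+1$, full efficiency is equivalent to $\rho=o(\sqrt W)$.

If $\rho\le\sqrt W$, the sum in (6.10) is at most $\Psi(\rho)=\rho$. Conversely, (6.10) gives $\Psi(\epsilon\sqrt W)\le\epsilon^{-1}(1+\epsilon^{-2})\,o(\sqrt W)+\epsilon^{-2}$ for each fixed $\epsilon\in(0,1)$. Hence $\rho\le\epsilon\sqrt W$ eventually. □

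We now optimize the schedule. Define

$$\gamma_0=0,\qquad\gamma_k=\frac{8+2d\gamma_{k-1}}{d+4},\qquad k_d=\min\{k:\gamma_k\ge1\}.$$

The sequence $\gamma_k$ increases. We have $k_d=1$ for $d\le4$, and

$$k_d=\left\lceil\frac{\log((d+4)/8)}{\log(2d/(d+4))}\right\rceil\quad\text{for }d>4.$$

Write $\gamma=\gamma_{k_d}$, so that $1\le\gamma<2$, and put $E_K=K-k_d+2+\gamma$. Let $\mathcal E^*(K,W)$ be the minimum of $\mathcal E(m)$ over all schedules with work $W$ and at most $K$ iterations. There is no restriction on leaps.

**Theorem 6.5.** *(Optimal Sampling) For $W$ larger than a constant, uniformly in $K$,*

$$\mathcal E^*(K,W)\asymp\begin{cases}W^{-\gamma_K/4},&K\le k_d,\\[2pt] K\,W^{-1+2/E_K},&k_d<K\le\log W,\\[2pt] W^{-1}\log W,&K>\log W.\end{cases}$$

*Proof.* Induction in (1.2) gives two facts for $k\le k_d$ and $r\ge1$. If the first $k$ sample sizes are $\lesssim r^2$, then $n_k\lesssim r^{\gamma_k}$. If they are all at least $r^2$, then $n_k\ge r^{\gamma_k}$.

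For $K\le k_d$, it follows that $n_K\lesssim W^{\gamma_K/2}=o(W)$, and nearly equal sample sizes attain this order. Lemma 3.3 then forces $\rho\asymp\sqrt W$, and Theorem 6.4 gives the first case. The third case follows from Theorem 6.2, Lemma 3.3(i) and the second case at $K=\lfloor\log W\rfloor$. We prove the second case, writing $E=E_K$.

*Lower bound.* Take $J=k_d$ and $r=\tilde\rho$. By Theorem 6.2, it suffices to show $r\gtrsim KW^{2/E}$. This is clear if $W\le8r^2$, because $E\ge4$ for $K=k_d+1$ and $E\ge5$ for larger $K$.

Otherwise let $a$ be the last index with $W_a\le4r^2$. Lemma 3.3(ii) gives

$$\tilde n_a\ge3r,\qquad\tilde n_a+m_{a+1}\ge W_{a+1}/4.$$

Since $r\gtrsim\log W$ is large and $\gamma_k<1$ for $k<k_d$, the first inequality forces $a\ge k_d$.

Let $F_k$ be one plus the $k$th term of $\tilde\Psi(r)$. Using $\tilde n_{k-1}\le1+W_{k-1}$ for $k\ge a+2$ and telescoping,

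$$\prod_{k>a}F_k\ \ge\ \frac{\tilde n_a+r+m_{a+1}}{\tilde n_a+r}\cdot\frac{1+r+W}{1+r+W_{a+1}}\cdot\frac{R_a+r^2}{r^2}\ \gtrsim\ \frac{W^2}{\tilde n_a\,r^2}.$$

On the other hand, $\sum_k(F_k-1)=r$. Put $g=1+r/K$. If the product has at most $l\le K$ factors, the arithmetic–geometric mean inequality bounds it by $(1+r/l)^l\le e^{K-l}g^l$.

If $a=k_d$, take $l=K-k_d$ and use $\tilde n_a\lesssim r^\gamma$. If $a>k_d$, take $l=K-k_d-1$ and use $\tilde n_a\lesssim r^2$. Since $r\le Kg$ and $\gamma\ge1$, both cases give

$$K^4g^E\gtrsim W^2 .$$

Thus $g\gtrsim W^{2/E}$. For large $W$ we also have $g\ge W^{1/E}$, which is bounded away from $1$ because $E\le\log W+3$. Hence $r=K(g-1)\gtrsim KW^{2/E}$.

*Upper bound.* Put $r=3KW^{2/E}$. If $W\le4k_dr^2$, use $k_d+1$ nearly equal sample sizes. The final effective sample size has order $W$, so Theorem 6.3 gives error $\lesssim W^{-1/2}\lesssim r/W$.

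Otherwise start with $k_d$ iterations of size $\lceil r^2\rceil$, so that $n_{k_d}\ge r^\gamma$. Let $N\ge W/2$ be the remaining work, and put $l=K-k_d$. Define $0=u_0<\dots<u_l=N$ by the *logistic schedule*

$$\frac{r^\gamma+u_i}{r^2+N-u_i}=g^i\,\frac{r^\gamma}{r^2+N},\qquad g^l=\frac{(N+r^\gamma)(N+r^2)}{r^{2+\gamma}}.\tag{6.11}$$

Since $g^l\le W^2/r^{2+\gamma}$ and $r\ge W^{2/E}$, we have $g\le W^{2/E}$.

Round each $u_i$ to the nearest integer and set $m_{k_d+i}=u_i-u_{i-1}$, omitting empty iterations. Consecutive values of the left side of (6.11) now have ratio at most $3g\le r/K$. By induction, $n_{k_d+i}\ge r^\gamma+u_i$, and each of these iterations satisfies $m_k\le rn_{k-1}\le n_{k-1}^2$.

Each of them therefore contributes at most $3g$ to $\Psi(r)$. The first $k_d$ iterations contribute $O(r)$. So $\rho\lesssim r$, and also $n_K\ge W/2$.

It remains to count leaps, for which we take $\tau=3/2$. After iteration $k_d$, a leap requires $n_{k-1}<r^2$ and gives $n_k\ge n_{k-1}^{3/2}$. Since $n_{k_d}\ge r$, this happens at most twice. Theorem 6.3 with $J=k_d+2$ gives error $\lesssim r/W$. □

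Theorem 6.5 answers Q.2. The rate $W^{-1/2}$ is attainable exactly when $K\ge k_d+1$. This means two iterations for $d\le4$, three for $5\le d\le16$, and $\log_2d+O(1)$ in general.

The same number of iterations gives full efficiency, except for $d=4$, where three are needed. To see this, note that $E_{k_d+1}>4$ unless $\gamma=1$. For $d\ne4$, the equation $\gamma_k=1$ reads $8(2d)^k=(d+4)^{k+1}$. That would make both $d$ and $d+4$ powers of two, which forces $d=4$.

The schedule (6.11) answers Q.3. Already $k_d+6$ iterations give error $O(W^{-7/9})$. By (6.4), a non-decreasing schedule needs at least order $W^{1/3}$ iterations to do as well. For $d=1$ and fixed $K\ge2$, the optimal error has order $W^{-(5K+3)/(5K+13)}$.

## 7. Concluding Remarks

The cost of an iteration depends on the work that follows it as well as on the work that precedes it. Earlier work determines how near the root its replications can be placed. Later work determines how cheaply its noise and its misplacement can be offset. Formula (1.3) accounts for both, and this is why optimal sample sizes eventually decrease.

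Three limits of the results should be kept in mind.

1. The dimension is fixed, and the constants can grow quickly with $d$ because Lemma 5.4 uses a grid. The bounds hold in probability, whereas those of [4, 5, 10] are moment bounds.
2. Theorem 6.4 assumes a bounded number of leaps. The lower bound of Theorem 6.2 and the optimization in Theorem 6.5 cover all schedules.
3. Sample sizes are deterministic, as in [6], and replications are unbiased. We have not treated data-dependent sample sizes or the biased estimators that [6] also allows.
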